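# Short Proofs for Proximal Causal Inference with Hidden Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three conditionally independent proxies can stand in for an outcome that is never observed. The main result of Guo, Ghassami, Shpitser and Ogburn (2026a) is an influence function for counterfactual means in this setting, with an estimator that is multiply robust and asymptotically normal. We derive all three properties, at full strength, from one bias formula. We also give a short proof of their identification theorem, without spectral theory, for outcomes with finite support and for continuous outcomes satisfying a bridge condition. Some restriction is necessary: we show by example that the identification theorem is false as stated for continuous outcomes.

## 1. Introduction

An outcome of interest is often recorded only through noisy and possibly biased measurements. Guo et al. (2026a), henceforth GGSO, study causal effects on such an outcome. They identify the full-data law by appeal to Hu and Schennach (2008). They then give an observed-data influence function and prove that its estimator is multiply robust and asymptotically normal (their Theorems 4.1–4.3).

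Their estimation proofs are separate calculations. They lift a full-data influence function to the proxy model, split the score into six parts, match six conditional expectations, argue robustness by cases, and expand a remainder term by term.

We instead compute the bias of the estimating function once. Moving the law with the nuisance functions fixed gives the influence function. Moving the nuisance functions with the law fixed gives robustness and normality. No full-data influence function or score decomposition is needed. The remainder expansion is replaced by a symmetry of the majority vote. These proofs occupy Appendices C and D and do not depend on the other appendices.

We also replace the appeal to Hu and Schennach by an induction on moments. This covers every case in which GGSO construct an estimator. It does not give their identification theorem for all continuous outcomes, because that statement is false (Proposition 1).

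## 2. Background

### 2.1. Hidden Outcome Model

Let $A$ be a binary treatment, $C$ the confounders, $Y$ the hidden outcome, and $W,Z,V$ its proxies, all taking values in Euclidean spaces. We observe independent copies of $O=(A,C,W,Z,V)$. Throughout, $L=(Y,A,C)$, and $X$ denotes any one of the proxies. Numbered assumptions and theorems follow the numbering of GGSO.

### 2.2. Confounding Adjustment Formula

The following are imposed for both values of $a$.

**Assumption 1** (Positivity). $p(A=a\mid C)>0$.

**Assumption 2** (Consistency). $Y=Y(a)$ on the event $\{A=a\}$.

**Assumption 3** (Conditional Ignorability). $Y(a)$ is independent of $A$ given $C$.

Fix $a$ and write
$$
I=\mathbf 1\{A=a\},\qquad \pi=p(A=a\mid C),\qquad \mu=\mathbb E[Y\mid A=a,C].
$$
The target is then $\psi=\mathbb E[Y(a)]=\mathbb E[\mu]$.

### 2.3. Related Work

Identification from three proxies usually rests on uniqueness of an array or spectral decomposition (Kruskal, 1977; Hu and Schennach, 2008; Allman et al., 2009; Deaner, 2023). Our argument combines two other ideas. Miao et al. (2018) use completeness to pass between observed and latent bridge equations. Gordon et al. (2021) and Mazaheri et al. (2025) generate higher moments of a finite mixture recursively from conditionally independent measurements. Our counterexample uses Cantor's back-and-forth method.

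The estimator and its weights are due to GGSO. Like them, Zhou and Tchetgen Tchetgen (2024) and Guo et al. (2026b) obtain observed-data influence functions from full-data ones. Egami and Shin (2026) prove local robustness for weights of the same type when the proxies are categorical. Reading an influence function off a second-order remainder is a known device (Kennedy, 2024, Section 3.2; Chen et al., 2026). The majority polynomial and its symmetry are standard in Boolean analysis (O'Donnell, 2014). In Section 4, only the route to the theorems is ours.

## 3. Full-data Law Identification

Assumptions 5–9 and Assumption B apply within each stratum $(A,C)=(a,c)$, which we suppress in this section.

**Assumption 4.** The full data have a bounded joint density.

**Assumption 5.** Given $Y$, the three proxies are mutually independent.

**Assumption 6.** If $g(Y)$ is square-integrable and either $\mathbb E[g(Y)\mid W]=0$ or $\mathbb E[g(Y)\mid Z]=0$, then $g(Y)=0$ almost surely.

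**Assumption 7.** Distinct values of $y$ give distinct laws $p(V\mid y)$.

**Assumption 8.** The support of $Y$ is known.

**Assumption 9.** For a known functional $M$ and a known proxy $X$, either

1. $M[p(X\mid y)]=y$ for all $y$; or
2. $Y$ has finite ordered support and $M[p(X\mid y)]$ is strictly increasing in $y$.

For outcomes with infinite support we add a condition that is not in GGSO.

**Assumption B.** For any Borel sets $B_1,\dots,B_k$, not necessarily distinct, some square-integrable $f(W)$ satisfies
$$
\mathbb E[f(W)\mid Y]=\prod_{j=1}^k p(V\in B_j\mid Y).
$$

For example, let $W$ be $Y$ plus standard Laplace noise and let $V$ be $Y$ plus Gaussian noise. If $u(Y)$ denotes the product above, then $f=u-u''$ is a bounded solution.

**Theorem 3.1.** *Suppose Assumptions 4–9 hold, and either $Y$ has finite support or Assumption B holds. Then no other full-data law satisfying Assumptions 4–9 has the same observed-data law.*

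Appendix A contains the proof. GGSO state this conclusion under Assumptions 4–9 alone, but those do not suffice.

**Proposition 1.** *There are two laws satisfying Assumptions 1–9, with the same support $[0,1]$ for $Y$ and the same $(M,X)$, that have the same observed-data law and different average treatment effects.*

Appendix B contains the construction. No relabeling of $Y$ reconciles the two laws, so the example also applies to the version of the Hu–Schennach theorem in Deaner (2023, Section 2). The spectral argument inverts a compact operator, so the operator it diagonalizes is only densely defined and need not be bounded. Hu and Schennach's original injectivity hypothesis differs from Assumption 6, and we make no claim about it.

## 4. Estimation of Causal Effects

### 4.1. Observed-data Influence Functions

A regular submodel is a curve of laws in the model,
$$
p_\epsilon(L)\,p_\epsilon(W\mid L)\,p_\epsilon(Z\mid L)\,p_\epsilon(V\mid L),
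$$
passing through the truth at $\epsilon=0$. Its factors are differentiable there, and differentiation under the integral sign is permitted. Observed-data submodels are the margins of such curves, as in Appendix F of GGSO and Section 2.4 of Guo et al. (2026b).

Let $s(O)=\partial_\epsilon\log p_\epsilon(O)|_{\epsilon=0}$. A function $\phi(O)$ is an *observed-data influence function* for $\psi$ if, along every regular submodel,
$$
\mathbb E[\phi]=0,\qquad \partial_\epsilon\psi_\epsilon|_{\epsilon=0}=\mathbb E[\phi\,s(O)].
$$

### 4.2. Estimation Framework

Take working functions $\bar\pi(C)>0$ and $\bar\mu(C)$, and a working substitute $\bar\Omega(O)$ for $Y$. Define
$$
\bar U=\frac{I}{\bar\pi}(\bar\Omega-\bar\mu)+\bar\mu,\qquad b=\mathbb E[\bar\Omega-Y\mid L].
$$
Conditioning on $L$ replaces $\bar\Omega$ by $Y+b$, and $\mathbb E[I(Y-\bar\mu)\mid C]=\pi(\mu-\bar\mu)$. Hence, under any law for which the expectations exist, we have the **bias formula**
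$$
\mathbb E[\bar U]-\psi=\mathbb E\Big[\Big(\frac{\pi}{\bar\pi}-1\Big)(\mu-\bar\mu)+\frac{I}{\bar\pi}\,b\Big].\tag{1}
$$
We write $U$ for $\bar U$ at the true nuisance functions and $\hat U$ for $\bar U$ at their estimates. The estimator of GGSO is the sample mean $\hat\psi=\mathbb P_n\hat U$.

### 4.3. Influence Function Construction

**Assumption 10.** Some function $\Omega(O)$ satisfies $\mathbb E[\Omega\mid L,X]=Y$ for each proxy $X$.

When $Y$ has finite support, GGSO construct $\Omega$ as follows. Let $y_1,\dots,y_R$ be the support of $Y$ given $(A,C)$, and let $\delta$ be the vector with entries $\delta_i=\mathbf 1\{Y=y_i\}$. For each proxy, take a finite vector of basis functions $q_X(X,A,C)$ such that the matrix $\mathbf M_X(A,C)$ with columns $\mathbb E[q_X\mid y_i,A,C]$ has a left inverse $\mathbf M_X^-$. Put $h_X=\mathbf M_X^-q_X$ and
$$
\Omega=\sum_i y_i\,m(h_{W,i},h_{Z,i},h_{V,i}),\qquad m(u,v,w)=uv+uw+vw-2uvw.\tag{2}
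$$

On $\{0,1\}^3$, the polynomial $m$ is the majority vote. It is symmetric and affine in each argument, and it satisfies
$$
m(d,d,w)=d\quad(d\in\{0,1\}),\qquad m(1-u,1-v,1-w)=1-m(u,v,w).\tag{3}
$$
Since $\mathbb E[q_X\mid L]=\mathbf M_X\delta$, we have $\mathbb E[h_X\mid L]=\delta$. Assumption 5 then gives
$$
\mathbb E[\Omega\mid L,X]=\sum_i y_i\,m(\delta_i,\delta_i,h_{X,i})=Y,
$$
so (2) satisfies Assumption 10. The next theorem allows any such $\Omega$ and any support for $Y$.

**Theorem 4.1** (Observed-Data Influence Function). *Under Assumptions 1–10,*
$$
\phi=U-\psi=\frac I\pi(\Omega-\mu)+\mu-\psi
$$
*is an observed-data influence function for $\psi$.*

Appendix C contains the proof. It does not use identification, so Proposition 1 does not affect it.

### 4.4. Influence Function Properties

As in GGSO, now let $Y$ have finite support, and obtain $\hat\Omega$ from (2) with estimated matrices $\hat{\mathbf M}_X$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the $L^2(P)$ norm with the estimates held fixed. GGSO invoke standard regularity conditions without listing them. We use the usual ones.

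- **(R1) Sample splitting.** There is a fixed number of folds, each of size proportional to $n$. The estimates used on a fold are fitted outside it.
- **(R2) Boundedness.** The quantities $1/\hat\pi$, $|\hat\mu|$ and $|\hat{\mathbf M}_X^-|$, their true counterparts, and $\mathbb E[|q_X|^2\mid L]$ are bounded by a constant, and $\hat\pi\le1$. Left inverses are chosen by a rule that is continuous on matrices of full column rank, such as the Moore–Penrose rule.

A nuisance function is *correctly specified* if its estimation error is $o_p(1)$ in $\|\cdot\|$. The other estimates need not converge.

**Theorem 4.2** (Multiple Robustness). *Under Assumptions 1–9, (R1) and (R2), $\hat\psi$ is consistent if at least one of $\pi,\mu$ and at least two of $\mathbf M_W,\mathbf M_Z,\mathbf M_V$ are correctly specified.*

These are the six nuisance sets of GGSO.

**Theorem 4.3** (Asymptotic Normality). *Under Assumptions 1–9, (R1) and (R2), suppose that*

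1. *all five nuisance functions are correctly specified;*
2. $\|\hat\pi-\pi\|\,\|\hat\mu-\mu\|=o_p(n^{-1/2})$;
3. $\|\hat{\mathbf M}_X-\mathbf M_X\|\,\|\hat{\mathbf M}_{X'}-\mathbf M_{X'}\|=o_p(n^{-1/2})$ *for each pair of distinct proxies $X,X'$.*

*Then $\hat\psi-\psi=\mathbb P_n\phi+o_p(n^{-1/2})$, and hence $\sqrt n(\hat\psi-\psi)\to\mathcal N(0,\mathbb E[\phi^2])$ in distribution.*

Appendix D proves both theorems. GGSO measure the errors in $\pi$ and $\mu$ over both treatment arms. Their conditions imply ours because $\pi$ is bounded below. Subtracting the results for $a=1$ and $a=0$ gives those for the average treatment effect.

## 5. Conclusion

The three estimation theorems follow from formula (1), whose right side has no first-order term. Identification follows because completeness makes bridge equations observable, and these equations generate all moments of $p(V\mid Y)$. For continuous outcomes, completeness alone does not supply the bridges, and identification can fail. We do not know how far Assumption B can be weakened.

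## Appendix A. Proof of Theorem 3.1

The law of $(A,C)$ is observed, so we work within one stratum.

Finite support implies Assumption B. Indeed, a function $g(Y)$ orthogonal to every $\mathbb E[f(W)\mid Y]$ has $\mathbb E[g(Y)\mid W]=0$, so it vanishes. In finite dimension, every function of $Y$ is therefore of the form $\mathbb E[f(W)\mid Y]$.

Now let $P$ satisfy Assumptions 4–9 and B, and let $\tilde P$ satisfy Assumptions 4–9 with the same observed-data law. For square-integrable $F(W,V)$, Assumption 5 gives $\mathbb E[F\mid Z]=\mathbb E[\mathbb E[F\mid Y]\mid Z]$, and likewise under $\tilde P$. By Assumption 6,
$$
\mathbb E[F\mid Y]=0\iff\mathbb E[F\mid Z]=0\iff\tilde{\mathbb E}[F\mid Y]=0.\tag{4}
$$

List the boxes with rational corners as $B_1,B_2,\dots$. Encode $p(V\mid Y)$ by the sequence $T\in[0,1]^{\mathbb N}$ with $T_k=P(V\in B_k\mid Y)$, and define $\tilde T$ from $\tilde P$ in the same way. For each monomial $u(t)$, choose $f_u$ with $\mathbb E[f_u(W)\mid Y]=u(T)$, taking $f_1=1$. The function
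$$
F=f_{ut_k}(W)-f_u(W)\,\mathbf 1\{V\in B_k\}
$$
has $\mathbb E[F\mid Y]=0$. By (4), $\tilde{\mathbb E}[f_{ut_k}\mid Y]=\tilde{\mathbb E}[f_u\mid Y]\,\tilde T_k$. Induction on the degree gives $\tilde{\mathbb E}[f_u\mid Y]=u(\tilde T)$. Thus, for bounded $g$,
$$
\mathbb E[u(T)g(Z)]=\mathbb E[f_u(W)g(Z)]=\tilde{\mathbb E}[u(\tilde T)g(Z)].
$$
Moments determine finite measures on $[0,1]^{\mathbb N}$ (Stone–Weierstrass), so $(T,Z)$ and $(\tilde T,Z)$ have the same law.

By Assumption 7, $T$ is a one-to-one Borel function of $Y$. Such a function has a Borel inverse on its image (Lusin–Souslin; trivial for finite support). Conditioning on $T$ is therefore the same as conditioning on $Y$, and likewise for $\tilde T$.

The law of $V$ given $T=t$ is specified by $t$ itself. For $W$, fix a Borel set $D$ and write $\kappa(T)=P(W\in D\mid T)$ and $\tilde\kappa(\tilde T)=\tilde P(W\in D\mid\tilde T)$. Then
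$$
\mathbb E[\kappa(T)\mid Z]=P(W\in D\mid Z)=\tilde{\mathbb E}[\tilde\kappa(\tilde T)\mid Z]=\mathbb E[\tilde\kappa(T)\mid Z],
$$
so $\kappa(T)=\tilde\kappa(T)$ by Assumption 6. By conditional independence, $(T,W,Z,V)$ and $(\tilde T,W,Z,V)$ have the same law.

Finally, both laws recover $Y$ by the same rule. In the first case of Assumption 9, $Y=M[p(X\mid T)]$. In the second, the values of $T$, sorted by $M[p(X\mid T)]$, correspond in order to the known support points. Hence $P=\tilde P$. ∎

## Appendix B. Proof of Proposition 1

**Latent densities.** Let $r(y)$ be the residual of $y$ after projection onto the span of $1$ and $e^{-y}$ in $L^2[0,1]$. Put $\rho=1$ and $\tilde\rho=1+\tau r$, with $\tau>0$ small enough that $\tilde\rho\ge1/2$. These are densities on $[0,1]$ with the same integral against $e^{-y}$. Their means differ by $\tau\int r^2>0$.

**Matching bases.** We construct four bases $(f_i),(\tilde f_i),(g_j),(\tilde g_j)$ of the real polynomials, each indexed from $0$ and starting with the constant $1$, such that
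$$
\int_0^1 f_i\,g_j\,e^{-ky}\rho\,dy=\int_0^1\tilde f_i\,\tilde g_j\,e^{-ky}\tilde\rho\,dy\qquad\text{for all } i,j \text{ and } k\in\{0,1\}.\tag{5}
$$
The initial terms satisfy (5). Suppose we have four finite, linearly independent lists satisfying (5), with each list as long as its tilded partner. Append to $(f_i)$ the lowest monomial outside its span.

To preserve (5), the partner $\tilde f$ of this monomial must have prescribed inner products in $L^2(\tilde\rho)$ with the finitely many functions $\tilde g_j$ and $e^{-y}\tilde g_j$. These functions are linearly independent, because $e^{-y}$ is not rational. Polynomials are dense in $L^2(\tilde\rho)$, so the corresponding linear functionals on polynomials are independent too. The solutions therefore form a nonempty affine space of infinite dimension. Choose one outside the span of the existing $\tilde f_i$, and append it.

The same step works starting from any of the four lists. Cycle through them indefinitely. Each monomial eventually lies in the span of each list, so all four are bases.

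**Proxies.** Let $\ell_i$ be the Legendre polynomials shifted to $[0,1]$. They are orthogonal, with $\ell_0=1$ and $|\ell_i|\le1$. Put $\lambda_0=1$. For $i\ge1$, choose $\lambda_i>0$ so that $\lambda_i\max(|f_i|,|\tilde f_i|,|g_i|,|\tilde g_i|)\le2^{-i-1}$ on $[0,1]$.

Under $Q$, let $Y$ have density $\rho$. Let $W,Z\in[0,1]$ and $V\in\{0,1\}$ be independent given $Y$, with
$$
p(w\mid y)=\sum_{i\ge0}\lambda_if_i(y)\ell_i(w),\qquad p(z\mid y)=\sum_{j\ge0}\lambda_jg_j(y)\ell_j(z),\qquad p(V=1\mid y)=e^{-y}.
$$
Both series converge uniformly, take values in $[1/2,3/2]$, and integrate to one. Define $\tilde Q$ in the same way from $\tilde\rho,\tilde f_i,\tilde g_j$.

Assumptions 4, 5, 7 and 8 hold by construction. Assumption 9 holds with $X=V$ and $M[p]=-\log p(1)$. For Assumption 6, suppose $\mathbb E[h(Y)\mid W]=0$ under $Q$. Then $\mathbb E[h(Y)\ell_i(W)]=0$, so $\int hf_i\rho=0$ for every $i$. Thus $h$ is orthogonal to all polynomials and vanishes. The same argument applies to $Z$ and to $\tilde Q$.

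Under $Q$, the densities $p(w,z)$ and $p(w,z,V=1)$ are the cases $k=0$ and $k=1$ of
$$
\sum_{i,j}\lambda_i\lambda_j\,\ell_i(w)\ell_j(z)\int_0^1f_i\,g_j\,e^{-ky}\rho\,dy.
$$
By (5), they are the same under $\tilde Q$. The distribution of $p(V=1\mid Y)=e^{-Y}$ differs between $Q$ and $\tilde Q$, so neither is a relabeling of the other.

**Treatment.** Let $C$ be constant, and let $A$ be a fair coin independent of the potential outcomes. The first law uses $Q$ in both arms. The second uses $Q$ when $A=0$ and $\tilde Q$ when $A=1$. The observed-data laws agree, while the average treatment effects are $0$ and $\tau\int r^2>0$. ∎

## Appendix C. Proof of Theorem 4.1

Apply (1) under $P_\epsilon$, with the working functions fixed at the true $(\pi,\mu,\Omega)$:
$$
\mathbb E_\epsilon[U]-\psi_\epsilon=\mathbb E_\epsilon\Big[\Big(\frac{\pi_\epsilon}{\pi}-1\Big)(\mu_\epsilon-\mu)+\frac I\pi\,b_\epsilon\Big],\tag{6}
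$$
where
$$
b_\epsilon=\iiint(\Omega-Y)\,p_\epsilon(w\mid L)\,p_\epsilon(z\mid L)\,p_\epsilon(v\mid L)\,dw\,dz\,dv.
$$
Both terms in the bracket vanish at $\epsilon=0$, together with their first derivatives. The first term is a product of two factors that vanish there. For the second, Assumption 10 says that $\Omega-Y$ integrates to zero against any two of the true proxy densities, and the product rule leaves two densities undifferentiated in each summand.

The left side of (6) therefore has value and derivative zero at $\epsilon=0$. The value gives $\mathbb E[\phi]=0$. Since $U$ is a fixed function of $O$, the derivative gives
$$
\partial_\epsilon\psi_\epsilon|_{\epsilon=0}=\mathbb E[U\,s(O)]=\mathbb E[\phi\,s(O)].\qquad∎
$$

*Remark.* For square-integrable influence functions and scores, no generality is lost by differentiating under integrals that contain $\Omega$. One can instead run the proof with $Y$ in place of $\Omega$ and then add $I(\Omega-Y)/\pi$. By Assumption 10, this term is orthogonal to every function of $(L,X)$, and hence to the full-data score. This is the orthogonality that GGSO use.

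## Appendix D. Proof of Theorems 4.2 and 4.3

Work on one fold, with expectations conditional on the data outside it. The symbol $\lesssim$ hides constants that depend only on (R2), the lengths of the bases and the support of $Y$.

**Bias.** Put
$$
e_X=\mathbb E[\hat h_X\mid L]-\delta=\hat{\mathbf M}_X^-(\mathbf M_X-\hat{\mathbf M}_X)\,\delta.
$$
By (R2), $|e_X|\lesssim1$ and $\|e_X\|\lesssim d_X:=\min\{1,\|\hat{\mathbf M}_X-\mathbf M_X\|\}$. Because $m$ is affine in each argument, Assumption 5 gives
$$
b=\sum_iy_i\big\{m(\delta_i+e_{W,i},\,\delta_i+e_{Z,i},\,\delta_i+e_{V,i})-\delta_i\big\}.
$$
The term in braces is $m(e_{W,i},e_{Z,i},e_{V,i})$ when $\delta_i=0$. By (3), it is $-m(-e_{W,i},-e_{Z,i},-e_{V,i})$ when $\delta_i=1$. Every monomial of $m$ contains two distinct arguments, so $|b|\lesssim\sum_{X\ne X'}|e_X||e_{X'}|$. Formula (1) and the Cauchy–Schwarz inequality give
$$
|\mathbb E[\hat U]-\psi|\lesssim\|\hat\pi-\pi\|\,\|\hat\mu-\mu\|+d_Wd_Z+d_Wd_V+d_Zd_V.\tag{7}
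$$

**Sampling error.** By Chebyshev's inequality, the average over the fold satisfies
$$
\mathbb P_n\hat U-\psi=\mathbb P_n\phi+(\mathbb E[\hat U]-\psi)+O_p\big(n^{-1/2}\|\hat U-U\|\big).\tag{8}
$$
Both $U$ and $\hat U$ are finite linear combinations of products containing at most one coordinate from each of $q_W,q_Z,q_V$. By Assumption 5 and (R2), these products have bounded second moments given $(A,C)$. The coefficients are bounded and depend continuously on the nuisance values at $(A,C)$. Hence $\|U\|$ and $\|\hat U\|$ are bounded. When all five estimates are consistent, bounded convergence also gives $\|\hat U-U\|=o_p(1)$.

Under the hypothesis of Theorem 4.2, each product in (7) has one $o_p(1)$ factor and one bounded factor, so (8) is $o_p(1)$. Under those of Theorem 4.3, the last two terms of (8) are $o_p(n^{-1/2})$. Averaging over the folds and applying the central limit theorem completes the proof. ∎

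*Remark.* The bound (7) does not use sample splitting. Theorem 4.2 therefore also holds without (R1) whenever the fitted functions $\hat U$ lie in a fixed Glivenko–Cantelli class.
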